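# A Sector Criterion for the Effect of an Extra Resolvent Step in Solving Split Variational Inclusion Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm of Che and Li for split variational inclusion and fixed point problems evaluates the resolvent of the first monotone operator twice per iteration, where earlier methods evaluate it once. We determine what the second evaluation is worth for problems with a unique solution and for a standard choice of weights of order $1/n$. Iterations to accuracy $\varepsilon$ are counted in the worst case over contractions and initial points of size $R$, and the count is truncated below at $R/\varepsilon$. For every maximal monotone operator, the largest factor by which the extra step can change the count and the accuracy, over all choices of the remaining problem data, has the same order as an explicit sector constant of that operator. For subdifferentials this constant is at most 2, so the order of convergence is unchanged. In general, for $s_1,s_2>0$, counts of order $\varepsilon^{-1-s_1}$ without the step and $\varepsilon^{-1-s_2}$ with it occur together exactly when $s_1/2\le s_2\le 2s_1$.**

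***Index Terms*—Split variational inclusion problem, Fixed point problem, Resolvent, Iteration complexity, Sector condition**

## I. Introduction

In 2011, Moudafi [1] introduced split monotone variational inclusions. Their basic case, the split variational inclusion problem (SVIP), asks for $x^*\in H_1$ with

$$0\in B_1(x^*),\qquad 0\in B_2(Ax^*). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $B_1,B_2$ are maximal monotone, and $A:H_1\to H_2$ is bounded and linear. Let $\Gamma$ be the solution set. For $\lambda,\tau>0$ with $\tau\|A\|^2<1$, put $J_\lambda^{B}=(I+\lambda B)^{-1}$ and

$$J=J_\lambda^{B_1},\qquad F=I+\tau A^*(J_\lambda^{B_2}-I)A .$$

In 2012, Byrne et al. [2] studied the iteration $x_{n+1}=JFx_n$. Kazmi and Rizvi [3] in 2014, and Sitthithakerngkiet et al. [4] in 2015, sought a point of $\Omega=\Gamma\cap\operatorname{Fix}S$, with $S$ nonexpansive, by schemes of the form

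$$x_{n+1}=a_n\xi f(x_n)+(I-a_nD)SJFx_n, \tag{2}$$

where $f$ is a contraction and $D$ is strongly positive. In 2017, Che and Li [5] inserted one more resolvent:

$$x_{n+1}=JFJ\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big). \tag{3}$$

They proved strong convergence and reported fewer iterations on three test problems. This leads to our question: *for which operators $B_1$ can the extra resolvent change the speed of convergence, and by how much?*

The known rates do not answer it. Viscosity and Halpern iterations have residual $O(1/n)$ for every nonexpansive mapping with a fixed point [6], [7], so this bound does not separate (2) from (3). Regularity theorems for products of averaged mappings [8], [9] pass through the residuals of the factors. That argument loses a square, and it does not tell when the loss is real.

The answer is governed by one number. Let $z$ be a zero of $B_1$ and let $G=I-J$. Call $\sigma\ge1$ *admissible* if

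$$2\langle Gx,y-z\rangle+\langle Gy,x-z\rangle\le\sigma\big(\langle Gx,x-z\rangle+\langle Gy,y-z\rangle\big) \tag{4}$$

whenever one of $\|x-z\|$, $\|y-z\|$ is at least $\sigma$ times the other. The *sector constant* $\sigma(B_1)\in[1,\infty]$ at $z$ is the infimum of the admissible numbers. With $\sigma=1$ and the coefficient 2 replaced by 1, inequality (4) is just the monotonicity of $G$.

We compare (3) with the same scheme without its first resolvent, on problems with $\Omega=\{z\}$. The weights and the worst-case iteration count, which is truncated below at $R/\varepsilon$, are specified after Lemma 3.3.

- Theorem 3.1 shows that the largest possible effect of the extra step is of exact order $\sigma(B_1)$. No linearity or smoothness of $B_1$ is assumed.
- Theorem 3.2 determines all pairs of convergence exponents. The extra step can lower the order of the count, and it can also raise it.
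- Theorem 4.1 shows that for a subdifferential $B_1$, using $m$ resolvents per iteration saves at most a factor of order $m$, up to a constant change in the accuracy.

Condition (4) is modelled on angle-boundedness [10]. Comparing two dynamics through the energy that one of them dissipates is an idea from linear control theory [11], and comparisons of orbits of monotone evolutions are surveyed in [12]. The quadratic gain from a rotation resembles the gain from lifting a Markov chain [13]. To our knowledge, the criterion itself is new.

## II. Preliminaries

Throughout, $H_1\ne\{0\}$ and $\Omega=\{z\}$. After translating $H_1$ by $z$ and $H_2$ by $Az$, we assume $z=0$. We write

$$G=I-J,\qquad E=I-F,\qquad T_m=JFJ^{m-1}S\quad(m\ge1).$$

A mapping $U$ is firmly nonexpansive if $\langle Ux-Uy,x-y\rangle\ge\|Ux-Uy\|^2$. This holds if and only if $I-U$ has the same property, and it holds for resolvents [14]. Since $E=\tau A^*(I-J_\lambda^{B_2})A$ and $\tau\|A\|^2<1$, all of $J,G,F,E$ are firmly nonexpansive. They all vanish at $0$.

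For a nonexpansive $U$ with $U0=0$, put $d_U(x)=\|x\|^2-\|Ux\|^2$. Then

$$0\le d_U(x)\le2\|x\|\,\|x-Ux\|,\qquad d_{UV}(x)=d_V(x)+d_U(Vx). \tag{5}$$

We abbreviate $d_{T_m}$ to $d_m$.

**Lemma 2.1** Let $U$ be firmly nonexpansive and $P=I-U$. For all $x,y,w$ and $\theta\in\mathbb R$:

(a) if $U0=0$, then $\|Px\|^2\le\langle Px,x\rangle\le d_U(x)$;

(b) $\|Ux-(w-Py)\|^2\le\|x-w\|^2+\|w-y\|^2$;

(c) $\|x-\theta y\|^2=\theta\|x-y\|^2+(1-\theta)\|x\|^2-\theta(1-\theta)\|y\|^2$.

Proof. Part (a) follows from $d_U(x)=2\langle Px,x\rangle-\|Px\|^2$. For (b), let $h=Px-Py$. Since $\langle x-y,h\rangle\ge\|h\|^2$,

$$\|x-w-h\|^2\le\|x-w\|^2-\|h\|^2+2\langle w-y,h\rangle\le\|x-w\|^2+\|w-y\|^2 .$$

Part (c) is an expansion.

By (5) and (a), the squared displacements caused by the factors $J$ and $F$ in $T_mx$ have sum at most $d_m(x)$. If $T_mx=x$, they all vanish, so $Sx=x$ and $Gx=Ex=0$. Moreover $\langle Ex,x\rangle\ge\tau\|(I-J_\lambda^{B_2})Ax\|^2$. Hence $\operatorname{Fix}T_m=\Omega=\{0\}$.

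**Lemma 2.2** [15] Let $T$ be nonexpansive on a Hilbert space, with $\operatorname{Fix}T\neq\emptyset$. For each $y$, the path $y_s=(I+s(I-T))^{-1}y$, $s\ge0$, is continuous and converges strongly to $P_{\operatorname{Fix}T}\,y$ as $s\to\infty$.

## III. Main Results

We first compare $T_1$ and $T_2$ through their error bounds, and then pass to iteration counts. The symbols $k,l$ always denote the numbers $1,2$ in either order. Define

$$\delta_m(\varepsilon)=\inf\{\|y-T_my\|:\|y\|\ge\varepsilon\}.$$

**Lemma 3.1** The infimum is unchanged if it is taken over $\|y\|=\varepsilon$. In particular, $\delta_m(\varepsilon)\le2\varepsilon$.

Proof. Let $L=I-T_m$ and $\|y\|>\varepsilon$. By Lemma 2.2, $\|y_s\|=\varepsilon$ for some $s>0$. Since $y-y_s=sLy_s$, monotonicity gives $\langle Ly-Ly_s,Ly_s\rangle\ge0$. Thus $\|Ly_s\|\le\|Ly\|$.

The next lemma is a local Brøndsted–Rockafellar principle; compare [16].

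**Lemma 3.2** Let $U$ be nonexpansive, $p\ne0$ and $\eta\ge0$. Suppose that

$$\|Ux-p'\|^2\le\|x-p\|^2+\eta\quad\text{whenever }\|x-p\|\le\|p\|/2 .$$

Then some $x$ with $\|x\|\ge\|p\|/2$ satisfies $\|x-Ux\|\le\|p-p'\|+4\eta/\|p\|$.

Proof. Put $U'=U+p-p'$ and $s=4\eta/\|p\|^2$. It suffices to find $x$ in the stated ball with $\|x-U'x\|\le s\|p\|$. If $s=0$ or $s\ge1$, take $x=p$.

Otherwise $\|U'x-p\|\le\frac12\sqrt{1+s}\,\|p\|$ on the ball. The contraction $x\mapsto sp+(1-s)U'x$ therefore maps the ball into itself. Its fixed point satisfies $\|x-U'x\|=s\|p-U'x\|\le s\|p\|$.

The key estimate says that $T_k$ follows a shrunken copy of $T_l$.

**Lemma 3.3** Let $\sigma$ be admissible and $\theta=1/(1+4\sigma)$. If $\sigma\|x\|\le\|T_ly\|$, then

$$\|T_kx-\theta T_ly\|^2\le\|x-\theta y\|^2+d_l(y). \tag{6}$$

Consequently, for every $\varepsilon>0$,

$$\delta_k\big(\varepsilon/(10\sigma)\big)\le45\sigma\,\delta_l(\varepsilon). \tag{7}$$

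Proof. Let $(p_0,q_0)=(Sx,Sy)$ if $k=2$, and $(p_0,q_0)=(Sy,Sx)$ if $k=1$. Put

$$p_1=Jp_0,\quad p_2=Fp_1,\quad p_3=Jp_2,\qquad q_1=Fq_0,\quad q_2=Jq_1 .$$

Write $s_i=p_{i-1}-p_i$, $t_j=q_{j-1}-q_j$ and

$$d=\|p_0\|^2-\|p_3\|^2+\|q_0\|^2-\|q_2\|^2 .$$

Then $\sum\|s_i\|^2+\sum\|t_j\|^2\le d\le d_k(x)+d_l(y)$. Norms do not increase along either chain, so (4) applies to the pairs $(p_0,q_1)$ and $(p_2,q_1)$.

We have

$$\begin{aligned}
\langle p_0,q_0\rangle-\langle p_1,q_0\rangle&=\langle Gp_0,q_1\rangle+\langle s_1,t_1\rangle,\\
\langle p_1,q_0\rangle-\langle p_2,q_1\rangle&\le d/2,\\
\langle p_2,q_1\rangle-\langle p_3,q_2\rangle&=\langle Gp_2,q_1\rangle+\langle Gq_1,p_2\rangle-\langle s_3,t_2\rangle,
\end{aligned}$$

where the second line is the nonexpansiveness of $F$. Add the three lines and use $p_2=\frac12(p_0+p_2)-\frac12(s_1+s_2)$. This gives

$$\langle p_0,q_0\rangle-\langle p_3,q_2\rangle\le\frac d2+\frac12\sum_{i\in\{0,2\}}\big(2\langle Gp_i,q_1\rangle+\langle Gq_1,p_i\rangle\big)+\rho,$$

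where $\rho=\langle s_1,t_1\rangle-\frac12\langle t_2,s_1+s_2\rangle-\langle s_3,t_2\rangle\le d$. By (4) and Lemma 2.1(a), the middle term is at most $\sigma d$. Therefore

$$\|p_3-q_2\|^2-\|p_0-q_0\|^2\le-d+2\left(\tfrac d2+\sigma d+d\right)\le4\sigma d,$$

and hence

$$\|T_kx-T_ly\|^2\le\|x-y\|^2+4\sigma\big(d_k(x)+d_l(y)\big).$$

By Lemma 2.1(c), the difference $\|T_kx-\theta T_ly\|^2-\|x-\theta y\|^2$ is at most

$$4\sigma\theta\big(d_k(x)+d_l(y)\big)-(1-\theta)d_k(x)+\theta(1-\theta)d_l(y)=(1-\theta^2)d_l(y).$$

This proves (6).

For (7), let $\|y\|=\varepsilon$ and $t=\|y-T_ly\|$. If $t\ge\varepsilon/2$, then $\delta_k(\varepsilon/(10\sigma))\le t$ by Lemma 3.1. If $t<\varepsilon/2$, every $x$ with $\|x-\theta y\|\le\theta\varepsilon/2$ satisfies $\sigma\|x\|\le3\varepsilon/8\le\|T_ly\|$. Apply Lemma 3.2 with $p=\theta y$, $p'=\theta T_ly$ and $\eta=2\varepsilon t$. It yields a point $x$ with

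$$\|x\|\ge\frac{\theta\varepsilon}2\ge\frac{\varepsilon}{10\sigma},\qquad\|x-T_kx\|\le\theta t+\frac{8t}\theta\le45\sigma t .$$

Taking the infimum over $y$ completes the proof.

We now specify the algorithm. Fix a bounded self-adjoint $D$ with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, and fix $\beta\in(0,1)$ and $0<\xi<\bar\gamma/\beta$. Put

$$\mu=\bar\gamma-\xi\beta,\qquad\kappa=\frac{\xi\beta+\|D\|}{\mu}\ge1,\qquad n_0=\lceil2\kappa\rceil,\qquad a_n=\frac{2}{\mu(n+n_0)} .$$

Since $a_n\le1/\|D\|$, we have $\|I-a_nD\|\le1-a_n\bar\gamma$.

**Algorithm 3.1** Given $m\ge1$, a $\beta$-contraction $f$ and $x_0\in H_1$, let

$$\begin{cases}w_n=a_n\xi f(x_n)+(I-a_nD)Sx_n\\ x_{n+1}=JFJ^{m-1}w_n .\end{cases} \tag{8}$$

For $m=2$ this is (3). For $m=1$ and constant $f$, the sequence $\{w_n\}$ satisfies (2) with the weights $a_{n+1}$.

We say that $(f,x_0)$ has *size at most* $R$ if $\|x_0-z\|\le R$ and $\|\xi f(z)-Dz\|\le\mu R$. The *iteration count* $N_m(\varepsilon,R)$ is the least $N\in[R/\varepsilon,\infty]$ such that $\|x_n-z\|\le\varepsilon$ for all $n>N$ and all data of size at most $R$.

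**Remark 3.1** The restriction $N\ge R/\varepsilon$ discards the regime in which the error is smaller than the perturbation, of order $R/n$, that the viscosity step itself introduces. Example 5.3 shows that the restriction is needed. When $N_m>R/\varepsilon$, it has no effect.

**Lemma 3.4** For every $m\ge1$,

$$\frac{R}{30\,\delta_m(16\kappa\varepsilon)}\le N_m(\varepsilon,R)\le\frac{10\kappa R}{\delta_m(\varepsilon)}, \tag{9}$$

where the left inequality requires $16\kappa\varepsilon\le R$.

Proof. Write $s=n+n_0$ and $g_n=\xi f(x_n)-DSx_n$, so that $w_n=Sx_n+a_ng_n$.

The upper bound follows the argument of [6]. The map $x_n\mapsto w_n$ has Lipschitz constant $1-\mu a_n$. By induction $\|x_n\|\le R$, and so $\|g_n\|\le2\kappa\mu R$. For $b_n=\|x_{n+1}-x_n\|$ we get

$$b_{n+1}\le\frac{s-1}{s+1}\,b_n+\frac{4\kappa R}{s(s+1)} .$$

Multiplying by $s(s+1)$ and summing gives

$$s(s-1)b_n\le2Rn_0(n_0-1)+4\kappa Rn\le2n_0R(s-1).$$

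Since $n_0\le3\kappa$, it follows that $\|x_n-T_mx_n\|\le b_n+a_n\|g_n\|\le10\kappa R/s$. Thus $\|x_n\|<\varepsilon$ for $n>10\kappa R/\delta_m(\varepsilon)$. This threshold exceeds $R/\varepsilon$ by Lemma 3.1.

For the lower bound, assume $N=N_m(\varepsilon,R)<\infty$. Let $\|y\|=r=16\kappa\varepsilon$ and $t=\|y-T_my\|$. We must show $N\ge R/(30t)$. This is clear if $t\ge r/2$, so assume $\|Sy\|\ge\|T_my\|\ge r/2$.

Take $x_0=0$ and the constant map $\xi f\equiv\mu R\,Sy/\|Sy\|$. For $n>N$ we have $\|x_n\|\le\varepsilon\le r/16$, $\|DSx_n\|\le\mu r/16$ and $s\ge R/\varepsilon$. Hence

$$\langle g_n,Sx_n-Sy\rangle\le-\tfrac5{16}\mu Rr,\qquad a_n\|g_n\|^2\le\tfrac3{16}\mu Rr .$$

Therefore

$$\begin{aligned}\|x_{n+1}-y\|^2&\le\|x_{n+1}-T_my\|^2+2t\|x_{n+1}-y\|\\&\le\|w_n-Sy\|^2+3tr\\&\le\|x_n-y\|^2-\frac{3Rr}{4s}+3tr .\end{aligned}$$

For $n>N$, the numbers $\|x_n-y\|^2$ lie in an interval of length $4r\varepsilon\le Rr/4$. Put $h=\lfloor N\rfloor+1+n_0$ and sum over $h\le s<2h$. We obtain $\frac38Rr\le\frac14Rr+3htr$, that is, $h\ge R/(24t)$. Since $N\ge16\kappa$, we have $h\le5N/4$, and the claim follows.

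Fix $B_1$, its zero $z$, and $\lambda,D,\xi,\beta$. Let $\chi(B_1)\in[1,\infty]$ be the infimum of all $C\ge1$ such that

$$N_l(\varepsilon,R)\le C\,N_k(\varepsilon/C,R) \tag{10}$$

for both orders of $k,l$, all $0<\varepsilon\le R$, and all $H_2,A,B_2,S,\tau$ with $\Omega=\{z\}$. Thus $\chi(B_1)$ measures the largest gain or loss that the extra resolvent can cause.

**Theorem 3.1** There are absolute constants $c_1,c_2>0$ such that, for every maximal monotone $B_1$ and every zero $z$ of $B_1$,

$$\frac{c_1}{\kappa}\,\sigma(B_1)\le\chi(B_1)\le c_2\,\kappa\,\sigma(B_1).$$

In particular, (10) holds with one constant for all these problems if and only if $\sigma(B_1)<\infty$. The lower bound already holds among problems with $A=S=I$ and $\tau=1/2$.

Proof. We proceed in six steps. All $O(\cdot)$ constants in this proof are absolute.

Step 1. We prove the upper bound.

If $\sigma$ is admissible and $\varepsilon\le R$, then (7) and (9) give

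$$N_l(\varepsilon,R)\le\frac{450\kappa\sigma R}{\delta_k(\varepsilon/(10\sigma))}\le13500\,\kappa\sigma\,N_k\Big(\frac{\varepsilon}{160\kappa\sigma},R\Big).$$

Since $N_k$ is nonincreasing in $\varepsilon$, we may take $c_2=13500$.

Step 2. We select a pair that violates (4).

For the lower bound we may assume $3\le\Lambda<\sigma(B_1)$, and it suffices to show $\chi(B_1)\ge c_1\Lambda/\kappa$. Choose a pair showing that $\Lambda$ is not admissible. Call its longer vector $p$ and its shorter vector $q$.

Replacing $B_1$ by $r^{-1}B_1(r\,\cdot)$ changes neither $\sigma$ nor $\chi$, so we may assume $\|p\|=1$. For a suitable order of $k,l$,

$$\|q\|\le\frac1\Lambda,\qquad\Delta:=k\langle Gq,p\rangle+l\langle Gp,q\rangle>\Lambda e,\qquad e:=\langle Gp,p\rangle+\langle Gq,q\rangle .$$

By Lemma 2.1(a), $\|Gp\|,\|Gq\|\le\sqrt e$. Hence $\Delta\le3\sqrt e$ and $0<\sqrt e<3/\Lambda\le1$.

The vectors $p,q$ are linearly independent. Indeed, if $q=cp$ with $c\le0$, then $\Delta\le0$. If $q=cp$ with $0<c<1$, monotonicity gives $\langle Gq,p\rangle\le\langle Gp,p\rangle$, and so $\Delta\le3e$.

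Step 3. We construct $B_2$.

Put $b=3ep-lGp$. Then $\langle b,p\rangle\ge e$ and $\|b\|\le5\sqrt e$. Let $V=\operatorname{span}\{p,q\}$. Let $M$ be the linear operator that vanishes on $V^\perp$, has range in $V$, and satisfies

$$\langle Mp,p\rangle=\langle b,p\rangle,\qquad\langle Mp,q\rangle=\langle b,q\rangle=-\langle Mq,p\rangle,\qquad\langle Mq,q\rangle=e .$$

Then $\langle Mv,v\rangle>0$ for $0\ne v\in V$. Let $\Sigma=\operatorname{conv}\{0,p,q\}$, with indicator function $\iota_\Sigma$. Choose

$$H_2=H_1,\qquad A=S=I,\qquad\tau=\tfrac12,\qquad B_2=\tfrac2\lambda\,(M+\partial\iota_\Sigma).$$

The operator $B_2$ is maximal monotone. Its only zero is $0$, because $\langle\nu,v\rangle\ge0$ for $\nu\in\partial\iota_\Sigma(v)$. Thus $\Omega=\{0\}$.

Step 4. We show that $\delta_l(1/2)\le c_3e$ for an absolute constant $c_3$.

Since $b-Mp\in V^\perp\subset\partial\iota_\Sigma(p)$, we have $J_\lambda^{B_2}(p+2b)=p$, and so $E(p+2b)=b$.

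Apply Lemma 2.1(b) successively to the factors of $T_l$, starting from $w=p$. Use $y=p$ for each factor $J$ and $y=p+2b$ for the factor $F$. At each application $\|w-y\|=O(\sqrt e)$. The reference point $w$ ends at $p-lGp-b=(1-3e)p$. Therefore

$$\|T_lx-(1-3e)p\|^2\le\|x-p\|^2+O(e)\qquad\text{for all }x .$$

Lemma 3.2 gives the claim.

Step 5. We show that $\delta_k(c_4/\Lambda)\ge\Lambda e/c_4$ for an absolute constant $c_4\ge1$.

Suppose that $w$ satisfies

$$\|w\|\,\|w-T_kw\|\le e,\qquad\|w-T_kw\|\le\Lambda e. \tag{11}$$

Then $d_k(w)\le2e$. In the evaluation of $T_kw$, let $u_1,\dots,u_k$ be the arguments of $J$, and let $u$ be the argument of $F$. Write

$$v=J_\lambda^{B_2}u=\alpha p+\alpha'q\in\Sigma,\qquad\alpha,\alpha'\in[0,1].$$

Then $u-v=2Eu$ and $Eu=Mv+\nu$ with $\nu\in\partial\iota_\Sigma(v)$. By Lemma 2.1(a), the points $w$ and $u_i$ lie within $O(\sqrt e)$ of $v$, and $\langle Gu_i,u_i\rangle\le2e$. Monotonicity of $G$ gives

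$$\langle Gu_i,q\rangle\le\langle Gu_i,u_i\rangle+\langle Gq,q\rangle-\langle Gq,u_i\rangle\le-\alpha\langle Gq,p\rangle+O(e).$$

Moreover, $\langle\nu,q\rangle\le\langle\nu,v\rangle\le\langle Eu,v\rangle\le\langle Eu,u\rangle\le2e$. Hence

$$\langle Eu,q\rangle=\alpha\langle b,q\rangle+\alpha'e+\langle\nu,q\rangle\le-\alpha l\langle Gp,q\rangle+O(e).$$

Now $w-T_kw=\sum_iGu_i+Eu$. Adding these inequalities and using (11), we find

$$-e\le\langle w-T_kw,q\rangle\le-\alpha\Delta+O(e).$$

Thus $\alpha=O(1/\Lambda)$, and

$$\|w\|\le\alpha+\|q\|+O(\sqrt e)<c_4/\Lambda$$

for an absolute $c_4\ge1$. A point with $\|w\|=c_4/\Lambda$ and $\|w-T_kw\|\le\Lambda e/c_4$ would satisfy (11), so no such point exists. Lemma 3.1 gives the claim.

Step 6. We conclude.

Suppose that (10) holds with a constant $C$, and put $\varepsilon_0=1/(32\kappa)$. If $\varepsilon_0/C<c_4/\Lambda$, then $C>\Lambda/(32c_4\kappa)$. Otherwise (9) and Steps 4 and 5 give

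$$\frac1{30c_3e}\le N_l(\varepsilon_0,1)\le C\,N_k(c_4/\Lambda,1)\le\frac{10\kappa c_4C}{\Lambda e}.$$

In both cases $C\ge c_1\Lambda/\kappa$ for an absolute $c_1>0$. The theorem is proved.

Without any condition on $B_1$, the two counts still obey a square law. Its proof is the standard residual estimate for products, as in [8], [9]. The main point of the next theorem is that nothing stronger holds for the exponents.

**Theorem 3.2** There is an absolute constant $c_5$ such that every problem with $\Omega=\{z\}$ satisfies

$$N_l(\varepsilon,R)\le c_5\,\kappa\,\frac{\varepsilon}{R}\,N_k\Big(\frac{\varepsilon}{16\kappa},R\Big)^2\qquad(0<\varepsilon\le R). \tag{12}$$

For $s_1,s_2>0$, a problem with $N_m(\varepsilon,1)\asymp\varepsilon^{-1-s_m}$ as $\varepsilon\to0$, for $m=1,2$, exists if and only if

$$s_1/2\le s_2\le2s_1 .$$

If $\sigma(B_1)<\infty$, then necessarily $s_1=s_2$.

Proof. Let $\|y\|=\varepsilon$ and $t=\|y-T_ly\|\le2\varepsilon$. We have $\|T_2y-T_1y\|\le\|GSy\|$.

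If $l=2$, then $\|GSy\|^2\le d_2(y)$. If $l=1$, then $\|GSy\|\le\|GFSy\|+\|ESy\|\le\sqrt{2d_1(y)}$. In both cases (5) yields

$$\|y-T_ky\|\le t+2\sqrt{\varepsilon t}\le4\sqrt{\varepsilon t}.$$

Hence $\delta_k(\varepsilon)^2\le16\varepsilon\,\delta_l(\varepsilon)$, and (9) gives (12).

Inequality (12) forces $s_l\le2s_k$, and (10) forces $s_l\le s_k$. Every pair in the stated range is realized in Example 5.2.

Lemma 3.3 also covers geometric convergence of the iteration without the viscosity term.

**Corollary 3.1** Let $\sigma$ be admissible. If for some $n$ we have $\|T_k^nx\|\le\frac12\|x\|$ for all $x$, then

$$\|T_l^ny\|\le\Big(1-\frac1{800\sigma^2}\Big)\|y\|\qquad\text{for all }y .$$

Proof. We may assume $\|T_l^ny\|\ge\frac34\|y\|$. Then (6) applies at each of the first $n$ steps along the orbits of $\theta y$ and $y$. Summing gives

$$\big(\theta\|y\|/4\big)^2\le\|T_k^n(\theta y)-\theta T_l^ny\|^2\le\|y\|^2-\|T_l^ny\|^2 .$$

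It remains to use $\theta\ge1/(5\sigma)$.

## IV. Applications

We now treat the case in which $B_1$ is a subdifferential. The operator $B_2$ and the mapping $S$ remain arbitrary.

**Theorem 4.1** Let $B_1=\partial g$, with $g$ proper, convex and lower semicontinuous, and let $\Omega=\{z\}$. Then $\sigma(B_1)\le2$. Moreover, for all $m\ge1$ and $0<\varepsilon\le R$,

$$N_1(\varepsilon,R)\le7500\,\kappa\,m\,N_m\Big(\frac{\varepsilon}{96\kappa},R\Big). \tag{13}$$

Proof. Here $G=\nabla\varphi$, where $\varphi$ is the Moreau envelope of $\lambda g$ [14]. This function is convex and minimal at $0$, so

$$\langle Gx,y-x\rangle\le\varphi(y)-\varphi(x)\le\varphi(y)-\varphi(0)\le\langle Gy,y\rangle .$$

Thus $\langle Gx,y\rangle\le\langle Gx,x\rangle+\langle Gy,y\rangle$. Adding the monotonicity inequality gives (4) with $\sigma=2$.

The same bound and Lemma 2.1(a) give, for all $u,v$,

$$\|Ju-v\|^2-\|u-v\|^2=2\langle Gu,Fv\rangle+2\langle Gu,Ev\rangle-d_J(u)\le2d_J(u)+2d_{JF}(v).$$

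Take $v=Sy$, sum over $u=Sx,JSx,\dots,J^{m-2}Sx$, and apply the nonexpansive map $JF$. We obtain

$$\|T_mx-T_1y\|^2\le\|x-y\|^2+2d_m(x)+2(m-1)d_1(y).$$

Lemma 2.1(c) with $\theta=1/3$ turns this into

$$\|T_mx-\tfrac13T_1y\|^2\le\|x-\tfrac13y\|^2+m\,d_1(y).$$

By (5) and Lemma 3.2, $\delta_m(\varepsilon/6)\le25m\,\delta_1(\varepsilon)$. Now (13) follows from (9).

Up to constants, repeating a proximal step therefore cannot reduce the total number of proximal evaluations. The factor $m$ is attained: for $\lambda B_1=\omega I$, $B_2=0$, $S=I$ and $0<m\omega\le1$, we have $\delta_m(\varepsilon)\asymp m\omega\varepsilon$.

For the split feasibility problem, which asks for $x\in C$ with $Ax\in Q$, take $B_1=\partial\iota_C$ and $B_2=\partial\iota_Q$.

**Corollary 4.1** Let $C,Q$ be closed convex sets such that $C\cap A^{-1}(Q)\cap\operatorname{Fix}S$ is a single point. Consider the composite projection method of [5], [17],

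$$y_n=P_C\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big),\qquad x_{n+1}=P_C\big(y_n+\tau A^*(P_Q-I)Ay_n\big),$$

with the weights of Algorithm 3.1. Its count and the count of the method without the first projection satisfy (10) in both directions, with a constant depending only on $\kappa$.

## V. Examples

The test matrices $B_1$ in [5] are symmetric and positive definite, so Theorem 4.1 applies to them. The first two examples below show what changes when $B_1$ rotates. We take $A=S=I$ and $\tau=1/2$, and regard complex spaces as real Hilbert spaces.

**Example 5.1** Let $H_1=\mathbb C$ and $\lambda B_1x=i\omega x$, with $\omega>0$ small. For $x'=Jx$ and $y'=Jy$,

$$\langle Gx,x\rangle=\omega^2|x'|^2,\qquad2\langle Gx,y\rangle+\langle Gy,x\rangle=\omega\langle ix',y'\rangle+3\omega^2\langle x',y'\rangle .$$

Optimizing over the angle and the ratio of the norms gives $\sigma(B_1)^2=\sqrt{9+\omega^{-2}}-1$. By Theorem 3.1, $\chi(B_1)\asymp\omega^{-1/2}$ for fixed $\kappa$.

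Now let $\lambda B_2x=-2il\omega x$. Then $T_m$ is multiplication by

$$\zeta_m=\frac{1-il\omega}{(1+i\omega)^m(1-2il\omega)},\qquad\log\zeta_m=-i(m-l)\omega-\frac{m+3l^2}{2}\,\omega^2+O(\omega^3).$$

Since $\delta_m(\varepsilon)=|1-\zeta_m|\,\varepsilon$, Lemma 3.4 gives Table I. With the same $B_1$, the extra step is a gain of order $1/\omega$ on one problem and a loss of that order on the other.

TABLE I
ORDERS OF THE COUNTS IN EXAMPLE 5.1, FOR $16\kappa\varepsilon\le R$

| $\lambda B_2$ | One resolvent, $N_1$ | Two resolvents, $N_2$ |
|---|---|---|
| $-2i\omega$ | $R/(\varepsilon\omega^2)$ | $R/(\varepsilon\omega)$ |
| $-4i\omega$ | $R/(\varepsilon\omega)$ | $R/(\varepsilon\omega^2)$ |

**Example 5.2** Let $0<s_k\le s_l\le2s_k$. For $j\ge j_0$, put

$$r_j=2^{-j},\qquad\omega_j=r_j^{s_k},\qquad\nu_j=r_j^{s_l},$$

so that $\omega_j^2\le\nu_j\le\omega_j$. On the space $\ell^2$ of complex sequences indexed by $j\ge j_0$, let $\Sigma=\{x:|x_j|\le r_j\text{ for all }j\}$ and

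$$\lambda B_1=\operatorname{diag}(i\omega_j),\qquad\tfrac\lambda2B_2=\operatorname{diag}(\nu_j-il\omega_j)+\partial\iota_\Sigma .$$

Then $\Omega=\{0\}$. For $m=1,2$ we have $(T_mx)_j=\zeta_{m,j}(t)\,x_j$, where

$$\zeta_{m,j}(t)=\frac1{2(1+i\omega_j)^m}\left(1+\frac1{1+2(\nu_j+t-il\omega_j)}\right).$$

The multiplier $t\ge0$ depends on $x_j$ and is zero if $|x_j|<r_j$.

For every $t\ge0$,

$$1-|\zeta_{m,j}(t)|\ge\frac{\nu_j+t}{1+2(\nu_j+t)} .$$

For $t\le\omega_j$,

$$1-\zeta_{m,j}(t)=\nu_j+t+i(m-l)\omega_j+O(\omega_j^2).$$

Hence, if $j_0$ is large,

$$|1-\zeta_{m,j}(t)|\ge\tfrac13r_j^{s_m}\quad(t\ge0),\qquad|1-\zeta_{m,j}(0)|=O(r_j^{s_m}).$$

A vector of norm $\varepsilon$ supported on the coordinate with $r_j/2\le\varepsilon<r_j$ shows that $\delta_m(\varepsilon)=O(\varepsilon^{1+s_m})$ for small $\varepsilon$.

Conversely, let $\|x\|=\varepsilon$. Write $x=x'+x''$, where $x''$ carries the coordinates with $r_j\le\varepsilon/8$. These $r_j$ form a sequence of norm at most $\varepsilon/4$, and $|(T_mx)_j|\le(|x_j|+r_j)/2$. If $\|x''\|\ge\varepsilon/2$, it follows that $\|x-T_mx\|\ge\varepsilon/8$. Otherwise $\|x'\|\ge\varepsilon/2$, and

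$$\|x-T_mx\|\ge\tfrac16(\varepsilon/8)^{s_m}\varepsilon .$$

Thus $\delta_m(\varepsilon)\asymp\varepsilon^{1+s_m}$, and Lemma 3.4 gives $N_m(\varepsilon,1)\asymp\varepsilon^{-1-s_m}$. This completes the proof of Theorem 3.2. When $s_1\ne s_2$, it also shows that $\sigma(B_1)=\infty$ can occur for a bounded linear $B_1$.

**Example 5.3** Let $H_1=\mathbb R$, $\lambda B_1x=bx$ with $b>0$, $B_2=0$ and $D=I$. For $\xi f\equiv\mu R$, the linear recursion (8) gives

$$x_n\sim\frac{2R}{((1+b)^m-1)\,n}.$$

The asymptotic errors for $m=1$ and $m=2$ differ by the factor $b+2$, although $\sigma(B_1)\le2$. For large $b$ both errors lie far below $R/n$. This is the regime excluded in Remark 3.1, and Theorem 3.1 does not extend to it.
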